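# A Three-Test Proof of the Classification of Axioms for Sample-based Explainers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amgoud, Cooper and Debbaoui proposed ten axioms for explainers that work from a sample, and classified the combinations that can be satisfied. We give a simpler proof of their classification. It submits an explainer to three yes/no tests on one classifier with four instances. Each axiom prescribes the outcome of some of the tests. Given Feasibility, Validity and Success, a set of axioms is compatible exactly when no two of its members prescribe opposite outcomes. The impossibility results and the five maximal compatible sets are then read from one table. The table also corrects the original list of minimal incompatible sets: there are nine, not five.

## 1 Introduction

An abductive explanation of a decision is a set of feature values that suffices for that decision. For a black-box classifier, checking sufficiency on the whole feature space is too expensive, so one may check it on a sample instead. This has a price: irreducible sample-based explanations cannot always be both available and mutually coherent [2, 5].

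Amgoud, Cooper and Debbaoui [4] placed this conflict in a system of ten axioms. Their main result, Theorem 3 of [4] together with its components Theorems 1 and 2, classifies the compatible and incompatible sets of axioms. Their proof treats five impossibilities separately, establishes the axioms of four explainers one at a time, and ends with a five-case analysis.

We show that three bits of information about an explainer account for the whole classification. Our contributions are threefold:

- We give a **compatibility criterion** in the form of a table with seven rows and three columns.
- We derive the **classification** from it, using only the definitions.
- We **correct** the list of minimal incompatible sets, and give a precise sense in which the original list is complete.

Section 2 recalls the framework and states the classification. Section 3 presents the tests and the criterion, and Section 4 applies them to a conflict missing from the original list. Section 5 compares the two proofs, and Section 6 covers related work. The appendices contain the complete proofs.

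## 2 Sample-based Explainers

We use the framework of [4]. A *theory* $\mathbb T$ consists of finitely many features, each with a finite domain of at least two values, and a finite set of at least two classes. A *literal* is a pair (feature, value). A set of literals is *consistent*, or a *partial assignment*, if it gives each feature at most one value. It is an *instance* if it gives each feature exactly one. The set of instances is $\mathbb F$, and a *classifier* $\kappa$ maps $\mathbb F$ to the classes.

**Definition 1.** A *question* is a tuple $\langle\mathbb T,\kappa,\mathcal D,x\rangle$ with $x\in\mathcal D\subseteq\mathbb F$. An *explainer* $\mathbf L$ assigns a set of partial assignments to every question. We write this set $\mathbf L(\mathcal D,x)$, leaving $\mathbb T$ and $\kappa$ implicit.

When $x$ is being explained, an instance $y$ *refutes* a partial assignment $E$ if $E\subseteq y$ and $\kappa(y)\ne\kappa(x)$. A set of instances refutes $E$ if one of its members does. Table 1 states the axioms of [4] in these terms. A set of axioms is *compatible* if some explainer satisfies all of them.

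| Axiom | Requirement, for every question |
|---|---|
| Feasibility (Fe) | Every $E\in\mathbf L(\mathcal D,x)$ is a subset of $x$. |
| Validity (Va) | $\mathcal D$ refutes no $E\in\mathbf L(\mathcal D,x)$. |
| Success (Su) | $\mathbf L(\mathcal D,x)\neq\emptyset$. |
| Coherence (Coh) | If $E\in\mathbf L(\mathcal D,x)$, $E'\in\mathbf L(\mathcal D,x')$ and $\kappa(x)\ne\kappa(x')$, then $E\cup E'$ is inconsistent. |
| Irreducibility (Irr) | If $l\in E\in\mathbf L(\mathcal D,x)$, then $\mathcal D$ refutes $E\setminus\{l\}$. |
| Strong Irreducibility (SIrr) | If $l\in E\in\mathbf L(\mathcal D,x)$, then $\mathbb F$ refutes $E\setminus\{l\}$. |
| Completeness (Cpl) | $\mathbf L(\mathcal D,x)$ contains every $E\subseteq x$ that $\mathcal D$ does not refute. |
| Strong Completeness (SCpl) | $\mathbf L(\mathcal D,x)$ contains every $E\subseteq x$ that $\mathbb F$ does not refute. |
| Monotonicity (Mon) | If $\mathcal D\subseteq\mathcal D'$, then $\mathbf L(\mathcal D,x)\subseteq\mathbf L(\mathcal D',x)$. |
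| Counter-Monotonicity (CM) | If $\mathcal D\subseteq\mathcal D'$, then $\mathbf L(\mathcal D',x)\subseteq\mathbf L(\mathcal D,x)$. |

**Table 1.** The ten axioms.

**Definition 2** [4]**.** $\mathbf L_{dw}(\mathcal D,x)$ is the set of subsets of $x$ that $\mathcal D$ does not refute, and $\mathbf L_w(\mathcal D,x)=\mathbf L_{dw}(\mathbb F,x)$. The explainers $\mathbf L_{dc}$ and $\mathbf L_c$ return the inclusion-minimal members of these two sets, respectively.

No instance refutes $x$ itself, and enlarging a sample preserves refutations. Hence, for $x\in\mathcal D\subseteq\mathcal D'$,

$$x\in\mathbf L_w(\mathcal D,x)\subseteq\mathbf L_{dw}(\mathcal D',x)\subseteq\mathbf L_{dw}(\mathcal D,x).\tag{1}$$

In particular, each of Cpl and SCpl implies Su.

The classification concerns the following sets from [4].

| $i$ | $\mathbf I_i$ | $\mathbf C_i$ |
|---|---|---|
| 1 | Fe, Su, Coh, Irr | Fe, Va, Su, Cpl, SCpl, CM |
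| 2 | Fe, Coh, Cpl | Fe, Va, Su, Irr, SIrr |
| 3 | SIrr, SCpl | Fe, Va, Su, Coh, Mon, CM, SCpl |
| 4 | Fe, Va, Su, Irr, Mon | Fe, Va, Su, Coh, Mon, CM, SIrr |
| 5 | Fe, Va, Su, Irr, CM | Fe, Va, Coh, Irr, SIrr, Mon, CM |

**Theorem 1 (Classification).**

(a) Every $\mathbf I_i$ is incompatible and every $\mathbf C_i$ is compatible.

Moreover, among the sets of axioms that contain Fe and Va:

(b) The maximal compatible sets are exactly $\mathbf C_1,\dots,\mathbf C_5$.

(c) The minimal incompatible sets are exactly the nine obtained by adding Fe and Va to one of
$$\mathbf I_1,\dots,\mathbf I_5,\quad\{\mathrm{Cpl},\mathrm{Irr}\},\quad\{\mathrm{Cpl},\mathrm{SIrr}\},\quad\{\mathrm{SCpl},\mathrm{Irr}\},\quad\{\mathrm{Cpl},\mathrm{Mon}\}.$$

(d) A set is incompatible iff it contains some $\mathbf I_i$ once closed under the implications Cpl ⇒ SCpl, Irr ⇒ SIrr and (Fe, Va, Mon) ⇒ Coh.

Part (a) is Theorems 1 and 2 of [4], and part (b) is one half of its Theorem 3. The other half asserts that the $\mathbf I_i$ are the only minimal incompatible sets. Taken literally this is false (see Section 4). Part (c) gives the exact list, and part (d) proves the assertion up to implications between axioms.

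## 3 Three Tests for Explainers

### 3.1 Explainers for the Compatible Sets

The four explainers of Definition 2 arise from two choices: to refute with $\mathcal D$ or with $\mathbb F$, and to keep all unrefuted sets or only the minimal ones. They can therefore be checked together. Coherence comes from the following known fact [1, 6], which we reprove.

**Property 1.** If $\mathbf L(\mathcal D,x)\subseteq\mathbf L_w(\mathcal D,x)$ for every question, then $\mathbf L$ satisfies Coh.

**Proposition 1.** The sets $\mathbf C_1,\dots,\mathbf C_5$ are satisfied respectively by $\mathbf L_{dw}$, $\mathbf L_{dc}$, $\mathbf L_w$, $\mathbf L_c$ and the explainer that never returns an explanation.

### 3.2 The Tests

The following classifier is the one used in [4] for $\mathbf I_1$, $\mathbf I_2$ and $\mathbf I_3$. It turns out to detect every conflict in Theorem 1.

**Example 1.** Take two Boolean features, and write $uv$ for the instance $\{(f_1,u),(f_2,v)\}$. Let
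$$\kappa(01)=\kappa(11)=0,\qquad\kappa(10)=1,\qquad\kappa(00)=2,\qquad\mathcal D_0=\{00,01,10\}.$$
Put $a=10$, $b=01$, $\alpha=\{(f_1,1)\}$ and $\beta=\{(f_2,1)\}$.

The instance $00$ refutes every subset of $a$ except $\alpha$ and $a$, and every subset of $b$ except $\beta$ and $b$. The only instance other than $a$ that contains $\alpha$ is $11$, and likewise for $b$ and $\beta$. This instance lies outside $\mathcal D_0$ and has the class of $b$. Therefore

$$\begin{aligned}\mathbf L_{dw}(\mathcal D_0,a)&=\{\alpha,a\},&\qquad\mathbf L_{dw}(\mathbb F,a)&=\{a\},\\ \mathbf L_{dw}(\mathcal D_0,b)&=\{\beta,b\},&\mathbf L_{dw}(\mathbb F,b)&=\{\beta,b\}.\end{aligned}\tag{2}$$

**Definition 3.** The *tests* of an explainer $\mathbf L$ are the following statements about Example 1, each with outcome 1 (true) or 0 (false):

- $t_1$: $\alpha\in\mathbf L(\mathcal D_0,a)$ and $\beta\in\mathbf L(\mathcal D_0,b)$;
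- $t_2$: $a\in\mathbf L(\mathcal D_0,a)$;
- $t_3$: $b\in\mathbf L(\mathcal D_0,b)$.

**Proposition 2.** Each axiom in Table 2 forces the outcomes shown in its row. The entries marked † also assume Fe, Va and Su.

| Axiom | $t_1$ | $t_2$ | $t_3$ |
|---|:-:|:-:|:-:|
| Cpl | 1 | 1 | 1 |
| Irr | 1† | 0 | 0 |
| SCpl | – | 1 | 1 |
| SIrr | – | – | 0 |
| Coh | 0 | – | – |
| Mon | 0† | – | – |
| CM | – | 1† | – |

**Table 2.** Forced outcomes. A dash makes no claim.

### 3.3 The Compatibility Criterion

Two axioms *clash* if, in some column of Table 2, one has a 0 and the other a 1. In the presence of Fe, Va and Su, clashes are the only obstacle to compatibility.

**Theorem 2.** For a set $\mathbf A$ of axioms containing Fe, Va and Su, the following are equivalent:

1. $\mathbf A$ is compatible.
2. No two axioms of $\mathbf A$ clash.
3. $\mathbf A$ is contained in one of $\mathbf C_1,\dots,\mathbf C_4$.

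## 4 Worked Example

Consider $\mathbf A=\{\mathrm{Fe},\mathrm{Va},\mathrm{Cpl},\mathrm{Mon}\}$. Completeness supplies Success and clashes with Monotonicity on $t_1$, so $\mathbf A$ is incompatible. Removing Mon leaves a subset of $\mathbf C_1$, and removing Cpl leaves a subset of $\mathbf C_3$. Thus $\mathbf A$ is minimal among the incompatible sets containing Fe and Va, yet it contains no $\mathbf I_i$.

The implications in Proposition 1 of [4] do not account for this set. They enlarge it only to $\mathbf C_1\cup\{\mathrm{Mon}\}$, whereas every $\mathbf I_i$ contains Coh, Irr or SIrr. This is why Theorem 1(d) needs its third implication. The conflict is implicit in Theorems 5 and 6 of [4], but is absent from the list in its Theorem 3.

## 5 Discussion

In [4], the classification rests on Proposition 1 and Theorems 4, 5, 6, 8, 10 and 11 of that paper, the last of which relies on [6]. Those results have their own interest, but the present proof invokes none of them. It is simpler in three ways.

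First, we examine single axioms rather than combinations. Each row of Table 2 takes one or two sentences to check, always on the same classifier, and each impossibility is a comparison of two entries.

Second, the same table proves that nothing has been missed. The sets $\mathbf C_1,\dots,\mathbf C_4$ correspond to the outcomes $111$, $100$, $011$ and $010$, and any clash-free set of rows agrees with one of these. This replaces the five-case analysis.

Third, we never have to show separately that a particular explainer violates an axiom, or that it is the only one to satisfy certain axioms.

The third class in Example 1 is only a convenience. Let $f_2$ range over $\{0,1,2\}$, give class 0 to $00,01,11$ and class 1 to $10,02,12$, and add $02$ to $\mathcal D_0$. With the same $a,b,\alpha,\beta$, we still have (2) and $\kappa(a)\neq\kappa(b)$. The proofs use nothing else about $\kappa$, so both theorems remain true when only two-class theories are admitted.

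## 6 Related Work and Conclusion

The conflict between Success and Coherence for minimal sample-based explanations is due to Amgoud [2] and to Amgoud, Muller and Trenquier [5]. Dataset-based abductive explanations were also studied by Cooper and Amgoud [6].

The closest work is [4], and we know of no other proof of its classification. From it we take the axioms, the sets $\mathbf I_i$ and $\mathbf C_i$, the five explainers and the classifier of Example 1. We also reuse two of its short arguments: Fe, Su and Coh imply Va, and Fe, Va and Mon confine an explainer to $\mathbf L_w$. Amgoud and Cooper [3] later classified a different set of axioms, for counterfactual explainers. Encoding pairwise conflicts by partial binary words is a familiar combinatorial device, linked to biclique covers [7].

What this paper adds is the choice of three tests, the criterion of Theorem 2, and the exact list of minimal conflicts. It would be interesting to know whether a similar table exists for the axioms of [3].

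## A Proofs of Properties

**Proof of Property 1.** Let $E\in\mathbf L(\mathcal D,x)$ and $E'\in\mathbf L(\mathcal D,x')$. If $E\cup E'$ is consistent, it extends to an instance $z$. Since $z$ refutes neither $E$ nor $E'$, we have $\kappa(x)=\kappa(z)=\kappa(x')$. ∎

## B Proofs of Propositions

**Proof of Proposition 1.** By (1) and finiteness, the four explainers of Definition 2 return non-empty subsets of $\mathbf L_{dw}(\mathcal D,x)$. So they satisfy Fe, Va and Su.

▶ By definition, $\mathbf L_{dw}$ satisfies Cpl and $\mathbf L_w$ satisfies SCpl. By (1), $\mathbf L_{dw}$ also satisfies SCpl and CM.

▶ Deleting a literal from a minimal unrefuted set gives a refuted set. So $\mathbf L_c$ satisfies SIrr, and $\mathbf L_{dc}$ satisfies Irr. Since $\mathcal D\subseteq\mathbb F$, Irr implies SIrr.

▶ The explainers $\mathbf L_w$ and $\mathbf L_c$ do not depend on $\mathcal D$, so they satisfy Mon and CM. They satisfy Coh by Property 1.

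▶ The explainer that returns nothing satisfies $\mathbf C_5$ vacuously. ∎

**Proof of Proposition 2.**

▶ The rows Cpl and SCpl follow from the left and right columns of (2), respectively.

▶ The sets $\alpha$ and $\beta$ are obtained from $a$ and $b$ by deleting one literal. The sample $\mathcal D_0$ refutes neither, so Irr forces $t_2=t_3=0$. Even $\mathbb F$ does not refute $\beta$, so SIrr forces $t_3=0$.

▶ Since $\alpha\cup\beta$ is consistent and $\kappa(a)\ne\kappa(b)$, Coh forces $t_1=0$.

▶ For the marked entries, assume Fe, Va and Su. Then $\mathbf L$ returns a non-empty subset of each set in (2). In particular $\mathbf L(\mathbb F,a)=\{a\}$, so Mon forces $t_1=0$ and CM forces $t_2=1$. Under Irr we already have $t_2=t_3=0$, which leaves $\mathbf L(\mathcal D_0,a)=\{\alpha\}$ and $\mathbf L(\mathcal D_0,b)=\{\beta\}$. Hence $t_1=1$. ∎

## C Proofs of Theorems

**Proof of Theorem 2.** Proposition 2 gives 1 ⇒ 2, and Proposition 1 gives 3 ⇒ 1.

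For 2 ⇒ 3, say that a row *agrees* with a binary word if they coincide wherever the row has no dash. The rows agreeing with $111$, $100$, $011$ and $010$, together with Fe, Va and Su, form $\mathbf C_1$, $\mathbf C_2$, $\mathbf C_3$ and $\mathbf C_4$, respectively.

If $\mathbf A$ contains Cpl or Irr, all its rows agree with that axiom's row, which is $111$ or $100$. Otherwise, no row of $\mathbf A$ has a 1 in the first column or a 0 in the second. As there is no clash in the third column, its rows all agree with $011$ or all agree with $010$. ∎

**Proof of Theorem 1.**

▶ (a) The $\mathbf C_i$ are compatible by Proposition 1. Each of $\mathbf I_2$ and $\mathbf I_3$ contains a clash between unmarked entries. Each of $\mathbf I_4$, $\mathbf I_5$ and $\mathbf I_1\cup\{\mathrm{Va}\}$ contains Fe, Va, Su and a clash. These five sets are incompatible by Proposition 2.

It remains to see that $\mathbf I_1$ implies Va. Suppose $y\in\mathcal D$ refutes $E\in\mathbf L(\mathcal D,x)$. By Su and Fe, some $E'\in\mathbf L(\mathcal D,y)$ is a subset of $y$. Then $E\cup E'\subseteq y$ is consistent, contrary to Coh.

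▶ (b) Let $\mathbf A$ contain Fe and Va. If it contains none of Su, Cpl and SCpl, then $\mathbf A\subseteq\mathbf C_5$. Otherwise $\mathbf A$ implies Su, and Theorem 2 applies to the equivalent set $\mathbf A\cup\{\mathrm{Su}\}$. So $\mathbf A$ is compatible iff it lies in some $\mathbf C_i$. No $\mathbf C_i$ contains another, which proves (b).

▶ (c) The same argument shows that $\mathbf A$ is incompatible iff it contains a clashing pair and at least one of Su, Cpl and SCpl. Table 2 has nine clashing pairs:

- column $t_1$: Cpl or Irr, against Coh or Mon;
- column $t_3$: Cpl or SCpl, against Irr or SIrr;
- column $t_2$: one further pair, CM against Irr.

Six of these contain Cpl or SCpl, so each already makes $\mathbf A$ incompatible. The other three contain Irr. If $\mathbf A$ contains one of the three and none of the six, it contains neither Cpl nor SCpl, so it is incompatible iff it contains Su. Hence $\mathbf A$ is incompatible iff it contains one of the nine sets in (c). None of these contains another, which proves (c).

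▶ (d) The first two implications hold because $\mathcal D\subseteq\mathbb F$. For the third, Mon, Fe and Va give $\mathbf L(\mathcal D,x)\subseteq\mathbf L(\mathbb F,x)\subseteq\mathbf L_w(\mathcal D,x)$, and Property 1 applies. By (a), a set whose closure contains some $\mathbf I_i$ is therefore incompatible. The converse follows from (c): of its four additional sets, the first three yield $\mathbf I_3$ and the last yields $\mathbf I_2$. ∎
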